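\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Individually Secure Multi-Source Multicast\\ from One Field Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-source multicast, each source sends $k$ independent, uniform messages to every destination. Cohen, Cohen, M\'edard and Gurewitz showed that, for long packets, sets of almost $k-w$ messages can be hidden from an eavesdropper on $w$ links at no cost in rate.

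We give a short proof of their theorem. Each source precodes with the matrix of multiplication by one element of a finite field. This element only has to avoid the quotients of two small sets, and it exists because there are fewer quotients than field elements. The proof needs no binning, rank-metric code, inductive construction or entropy estimate.

Given a feasible linear network code on $|\cE|$ links, packets of at least $k+w\log_2|\cE|$ bits suffice for zero leakage about any $k-w$ messages of each source. The network code and its field are unchanged. Feasibility requires the cut-set bound for every subset of the sources, and we show that the original hypothesis must be read in this way.
\end{abstract}

\section{Introduction}
Linear network coding lets several sources multicast at all rates allowed by the cuts of a network \cite{LYC,KM,Ho}. If an eavesdropper, Eve, reads some of the links, hiding all the data from her generally costs rate \cite{CY}. Hiding each message separately need not. For example, let a source hold two uniform, independent messages in $\F_4=\{0,1,\theta,\theta^2\}$, and let it send
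\[
X_1=M_1+M_2,\qquad X_2=\theta M_1+\theta^2M_2
\]
through a binary network code. A link carries $0$, $X_1$, $X_2$ or $X_1+X_2=\theta^2M_1+\theta M_2$. Every nonzero option involves both messages, so one link reveals nothing about either. In general, the task is to make every nonzero combination available to Eve involve many messages.

For a single source, three kinds of argument are known. The first selects vectors one after another while maintaining a family of independence conditions, in the manner of Cai and Yeung \cite{CY}. Bhattad and Narayanan \cite{BN} protected single messages in this way, and Harada and Yamamoto \cite{HY} protected sets of messages; see also \cite{KOK}. The second uses random codes. Cai \cite{Cai} treated random network codes over large fields. Matsumoto and Hayashi \cite{MH} used a random invertible precoder, bounded its leakage by privacy amplification, and deduced zero leakage for uniform messages by an integrality argument. The third uses maximum rank distance (MRD) codes. Silva and Kschischang \cite{SK} obtained precoders that work for every network code, and Kurihara, Matsumoto and Uyematsu \cite{KMU} gave an explicit one that protects all sets of messages of the largest possible size.

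Cohen, Cohen, M\'edard and Gurewitz \cite{CCMG} studied Secure Multi-Source Multicast (SMSM) under this \emph{individual security} requirement. Their main result \cite[Theorem~1]{CCMG} says that the non-secure rate of $k$ messages per source is achievable while any $k-w-k\epsilon$ messages of a source stay hidden from $w$ links. Here $k\epsilon\ge1$ is a small slack. Their proof uses random binning and a concentration bound, and gives vanishing leakage per bit position with slack of order $\log k$. They also give a linear construction from MRD codes, and note that single-source codes can be applied at each source.

\subsection*{Main Contribution}
We prove this theorem, with exactly zero leakage, by one count. Let $\cA$ contain the nonzero coefficient vectors that Eve can form, and let $\cB$ contain the sparse vectors. We need an invertible matrix that moves $\cA$ off $\cB$. Regard the space of vectors as a field. Multiplication by $\gamma$ then does the job unless $\gamma=b/a$ with $a\in\cA$ and $b\in\cB$. For long packets, these quotients do not exhaust the field.

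Compared with the first approach above, one choice replaces the induction. Compared with the second, no leakage or rank probability has to be estimated, since a pair $(a,b)$ excludes exactly one $\gamma$. Compared with the third, no rank metric or linearized polynomial appears. Invertibility is automatic. Beyond elementary linear algebra, the argument uses only the existence of finite fields and the non-secure multicast theorem.

The contribution is this proof, and its ingredients have precedents. The test for secrecy by trivial intersection of subspaces is that of \cite{CY}. The closest argument is that of \cite{MH}, which averages over all invertible matrices. Replacing a random matrix by a field multiplication goes back to Wozencraft's ensemble \cite{Massey}, and is used for wiretap channels in \cite{BTV}. Quotients are used to control intersections of multiplied subspaces in \cite{EKW}. The trade between slack and alphabet size appears in \cite{FMSS}.

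Section~\ref{model} sets up the model and Section~\ref{results} states the results. Section~\ref{proof} contains the proof, Section~\ref{converse} the converse, and Section~\ref{conclusions} the conclusions.

\section{Model and Problem Formulation}\label{model}
We use the model of \cite{CCMG}. A directed graph with link set $\cE$ has sources $\cS$ and destinations $\cD$. Each link carries one packet of $c$ bits without noise. The model takes $c$ to be large and disregards overhead, such as headers, that is negligible relative to $c$. Logarithms are binary.

Put $Q=2^c$ and identify packets with elements of $K=\F_Q$. Source $s$ holds a column of messages
\[
M_s=(M_{s,1},\ldots,M_{s,k})^T\in K^k .
\]
All $k|\cS|$ messages are independent and uniform. Eve knows the scheme and sees the packets $Z$ on at most $w$ links of her choice, where $1\le w<k$.

\begin{definition}\label{def}
A scheme is \emph{reliable} if every destination recovers every message. It is \emph{$k_s$-individually secure} if
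\[
I\big((M_{s,j})_{s\in\cS,\,j\in J_s}\,;\,Z\big)=0
\]
for every choice of Eve's links and all sets $J_s\subseteq\{1,\ldots,k\}$ of size at most $k_s$.
\end{definition}

As in \cite{CCMG}, the integer $k_s$ is common to all sources. The requirement there is the special case in which only one $J_s$ is nonempty.

Let $\rho(A;d)$ be the min-cut from a set of sources $A$ to $d$. The \emph{cut condition} is
\begin{equation}\label{cut}
\rho(A;d)\ge k|A|\qquad\text{for all }A\subseteq\cS,\ d\in\cD .
\end{equation}

\begin{remark}\label{cutremark}
The statement in \cite{CCMG} lists \eqref{cut} only for singletons and for $A=\cS$. With at most two sources there is no difference. Nor is there a difference if $\rho(\cS;d)$ is measured from a virtual node joined to each source by $k$ links, since that min-cut equals $\min_A\{k|\cS\setminus A|+\rho(A;d)\}$.

Otherwise the other subsets cannot be omitted. Let $s_1$ and $s_2$ each have $k$ links to a relay, let the relay have $k$ links to $d$, and let $s_3$ have $2k$ links to $d$. The listed conditions hold, yet $2k$ messages must cross $k$ links. We therefore take \eqref{cut} as the hypothesis. It is necessary even without Eve (Section~\ref{converse}).
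\end{remark}

\subsection{Source and Network Coding}
Source $s$ turns $M_s$ into a column $X_s\in K^k$ of packets. A linear network code over a subfield $\F_q\subseteq K$ treats each packet as $u=c/\log q$ symbols. Link $e$ carries
\begin{equation}\label{link}
Y_e=\sum_{s\in\cS}a_{e,s}X_s ,
\end{equation}
where the \emph{coding vectors} $a_{e,s}\in\F_q^k$ are rows. The code is \emph{feasible} if every destination can recover every $X_s$.

We use the non-secure multicast theorem \cite{KM,Ho}: \emph{an acyclic network satisfying \eqref{cut} has a feasible linear code over $\F_q$ whenever $q>|\cD|$.} Its version for networks with cycles is recalled in Section~\ref{cycles}.

\section{Main Results}\label{results}
\subsection{Individually Secure Multicast}
\begin{theorem}\label{main}
Fix a feasible linear network code over $\F_q\subseteq K$, and let $1\le k_s\le k-w$. Suppose that
\begin{equation}\label{length}
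(k-w-k_s+1)\,c\ \ge\ k+w\log\lambda
\end{equation}
with $\lambda=|\cE|$. Then there are invertible matrices $G_s\in K^{k\times k}$ for which the encoding $X_s=G_sM_s$ is reliable and $k_s$-individually secure.

If \eqref{length} holds with $\lambda=q^k$, one matrix serves all sources, all networks and all feasible linear codes over $\F_q$.
\end{theorem}

The next corollary contains \cite[Theorem~1]{CCMG}, read as in Remark~\ref{cutremark}, for every slack $k\epsilon\ge1$. It does not require $k$ to grow.

\begin{corollary}\label{cor}
Assume \eqref{cut}. Let $q>|\cD|$ be a power of two and let $c$ be a multiple of $\log q$. There is a reliable scheme, with network coding over $\F_q$ and no random keys, that is
\begin{enumerate}
\item $(k-w)$-individually secure, if the network is acyclic and $c\ge k+w\log|\cE|$;
\item $(k-w-1)$-individually secure for all large $c$, if the network has cycles. In this case each link carries an overhead that does not depend on $c$.
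\end{enumerate}
\end{corollary}

Part 1 is Theorem~\ref{main} with $k_s=k-w$, applied to the code from the multicast theorem. One may take $q=2^c$ there, so it covers every large $c$. Part 2 is proved in Section~\ref{cycles}.

\subsection{Algebraic Gossip}
In algebraic gossip \cite{DMC}, nodes exchange random $\F_q$-linear combinations of packets. Suppose that the schedule and coefficients are independent of the messages and that \eqref{length} holds with $\lambda=q^k$. Conditioned on the schedule and coefficients, a completed run is a feasible linear network code. The matrix of Theorem~\ref{main} therefore makes it $k_s$-individually secure against any $w$ packets, with no additional rounds. This is the security assertion of \cite[Theorem~3]{CCMG}.

\subsection{Alphabet Size}
Intermediate nodes keep their field and their operations. The sources and destinations work over $K$, as in the linear code of \cite{CCMG}. Equivalently, they apply binary $kc\times kc$ matrices.

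The least slack $\delta=k-w-k_s$ allowed by \eqref{length} is
\[
\delta=\left\lceil\frac{k+w\log\lambda}{c}\right\rceil-1 .
\]
For $\lambda=q^k$ this gives $\delta<k(w+1)/u$, and hence $\delta/k<k/u$. A header of coding coefficients has $k|\cS|$ symbols. So the relative slack is smaller than the relative header overhead that the model neglects, and it is zero once $u\ge k(w+1)$.

The MRD construction of \cite{KMU} keeps two advantages: it is explicit, and it works for all network codes with zero slack as soon as $u\ge2k$. We do not recover that bound, or the bound $u\ge k$ stated for the separate linear construction in \cite[Corollary~2]{CCMG}.

\begin{remark}
Zero leakage does require an assumption on $c$. Take $c=1$, $w=2$, and one source joined to one destination by $k$ links, with $3\mid k$. A reliable encoder is a bijection, so two links carry a uniform pair of bits. No function from $k$ bits to two bits stays uniform under every fixing of $2k/3$ inputs \cite{Chor}. Hence $k_s<2k/3$.
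\end{remark}

\section{Code Construction and a Proof of Theorem~\ref{main}}\label{proof}
The precoder comes from the following observation.

\begin{lemma}\label{quot}
Let $K$ be a field with $Q$ elements. Let $\cA,\cB\subseteq K^n$ be sets of row vectors, each closed under multiplication by nonzero scalars, with $0\notin\cA$ and $0\in\cB$. If
\[
|\cA|\,|\cB|<(Q-1)\,Q^n ,
\]
then some invertible $G\in K^{n\times n}$ has $aG\notin\cB$ for all $a\in\cA$.
\end{lemma}

\begin{proof}
We may assume that $\cA$ is nonempty. Identify $K^n$, as a vector space over $K$, with the field of order $Q^n$. Each quotient $b/a$ with $a\in\cA$ and $b\in\cB$ arises from at least $Q-1$ pairs, namely $(ta,tb)$ for nonzero $t\in K$. So there are fewer than $Q^n$ quotients, and some element $\gamma$ is not one. Since $0$ is a quotient, $\gamma\ne0$. Take $G$ to be the matrix of $a\mapsto\gamma a$.
\end{proof}

\subsection{Code Generation}
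Fix a source $s$. Let $\Lambda$ be the set of its coding vectors $a_{e,s}$, or all of $\F_q^k$ for the second assertion of the theorem. In both cases $|\Lambda|\le\lambda$.

Let $\cA_s$ consist of the nonzero vectors that are $K$-linear combinations of at most $w$ members of $\Lambda$. Let $\cB$ consist of the vectors in $K^k$ with at most $k_s$ nonzero entries. Then
\[
|\cA_s|<\lambda^wQ^w,\qquad
|\cB|\le\binom{k}{k_s}Q^{k_s}\le2^{k-1}Q^{k_s}.
\]
Condition \eqref{length} says that $2^k\lambda^w\le Q^{k-w-k_s+1}$, so
\[
|\cA_s|\,|\cB|<Q^{k+1}/2\le(Q-1)\,Q^k .
\]
Lemma~\ref{quot} gives an invertible $G_s$ with
\begin{equation}\label{avoid}
aG_s\notin\cB\qquad\text{for all }a\in\cA_s .
\end{equation}
The source sends $X_s=G_sM_s$. When $\Lambda=\F_q^k$, the choice of $G_s$ does not depend on the source or on the network code.

\subsection{Reliability}
Each destination obtains $X_s$ from the network code and computes $M_s=G_s^{-1}X_s$.

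\subsection{Information Leakage at the Eavesdropper}\label{leak}
View packets as linear forms in the $k|\cS|$ messages. By \eqref{link}, a form in the $K$-span of Eve's packets can be written as
\[
\sum_{s\in\cS}(a_sG_s)M_s,\qquad a_s\in\cA_s\cup\{0\}.
\]
Suppose it involves only the protected messages $M_{s,j}$, $j\in J_s$. Then every $a_sG_s$ lies in $\cB$. By \eqref{avoid} every $a_s$ is zero, and so is the form.

Thus a basis of Eve's span, together with the protected messages, is a linearly independent family of forms. Such a family defines a surjective linear map, so its values at a uniform input are jointly uniform. The values of the basis determine $Z$. Hence $Z$ is independent of the protected messages, and Theorem~\ref{main} is proved. \hfill$\square$

\begin{remark}
If \eqref{length} holds with $r$ bits to spare, the same count shows that a uniformly drawn $\gamma$ violates \eqref{avoid} with probability below $2^{-r}$. The element $\gamma$ is public and is chosen once.
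\end{remark}

\subsection{Networks with Cycles (Corollary~\ref{cor}, Part 2)}\label{cycles}
With cycles, packets are sent symbol by symbol over links with unit delay. The multicast theorem then reads as follows \cite{KM,Ho}. Under \eqref{cut} and $q>|\cD|$, there is a time-invariant linear code in which each destination has a $k|\cS|\times k|\cS|$ transfer matrix over $\F_q[[z]]$ with nonzero determinant. Here $z$ is the delay variable.

Let $\tau$ be the largest order of vanishing of these determinants at $z=0$. Multiplication by the adjugate shows that the first $u+\tau$ output symbols determine the first $u$ input symbols. So the sources follow their packets with zeros, and we stop after $u+\tau$ steps. Each link then carries $c+h$ binary linear forms in the source bits, where $h=\tau\log q$ does not depend on $c$.

Apply Lemma~\ref{quot} over $\F_2$ with $n=kc$. Let $\cA_s$ consist of the nonzero coefficient vectors of $X_s$ in binary combinations of the bits on at most $w$ links. Let $\cB$ consist of the vectors supported on the bits of at most $k-w-1$ messages. Then
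\[
|\cA_s|\,|\cB|<|\cE|^w2^{w(c+h)}\cdot2^k2^{(k-w-1)c}\le2^{kc}
\]
once $c\ge k+w(h+\log|\cE|)$. This gives \eqref{avoid}, and the reliability and leakage arguments apply unchanged over $\F_2$. \hfill$\square$

\section{Converse}\label{converse}
The usual cut-set argument shows that \eqref{cut} cannot be weakened. Suppose that $\rho(A;d)<k|A|$. Fix the messages of the sources outside $A$, and any randomness used by the nodes. The view of $d$ is then a function of the packets on a minimum cut, so it takes at most $Q^{k|A|-1}$ values. The messages of $A$ take $Q^{k|A|}$ equally likely values. Hence $d$ decodes with probability at most $1/Q$. A fixed overhead per link changes this bound only by a constant factor.

The refinement in \cite[Theorem~2]{CCMG} also has a short proof in the setting used there. In that setting, $M_s$ is determined by Eve's view $Z$ and further packets $\bar Z$. With entropy measured in packets, $H(\bar Z)\le\rho(s;d)-\rho(s;z)$, where $\rho(s;z)$ is the min-cut from $s$ to Eve. If a set $M'$ of $k-w$ messages of $s$ is independent of $Z$, then
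\begin{align*}
H(M_s)-w&=H(M')=H(M'\mid Z)\\
&\le H(\bar Z)\le\rho(s;d)-\rho(s;z).
\end{align*}

\section{Conclusions}\label{conclusions}
For independent uniform messages and long packets, individually secure multicast is possible under the same cut condition as non-secure multicast. The proof reduces to moving Eve's coefficient vectors off the sparse vectors. One field multiplication does this, and the single inequality \eqref{length} says how long the packets should be for a given slack.

\end{document}
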